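# Faster than deconvolution rates in the structural errors-in-variables model with a sublinear regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric errors-in-variables regression with independent Gaussian errors. The variance of the covariate error is known, and the covariate density is subject to no tail or smoothness condition. The general rates known in this model are $(\log n)^{-s/2}$ for regression functions of smoothness $s$, and $\exp\{-c\sqrt{\log n}\}$ for functions analytic in a strip. Suppose that the regression function grows at most like $|x|^a$, with $0\le a<1$. Suppose also that the parameter is identifiable, and is identified to first order by the points where the slope is not zero. We prove that a minimum distance estimator then replaces $\sqrt{\log n}$ by $K_n=(\log n/\log\log n)^{1-a/2}$. Its rate is $K_n^{-s}$ under Hölder smoothness $s>1$, and $\exp\{-cK_n\}$ when the function is analytic in a strip and obeys the growth bound there. For bounded functions, both rates are optimal in the worst case, up to the values of the constants. With linear growth, or without the condition on the slope, the order $\sqrt{\log n}$ cannot be improved uniformly over the class.

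*Key words and phrases.* Errors-in-variables model, semi-parametric estimation, minimum distance, analytic continuation, minimax rate.

## 1. Introduction

We observe $n$ independent copies $(Z_j,Y_j)$ of a pair generated by

$$Y=f_{\beta^0}(X)+\xi,\qquad Z=X+\varepsilon .$$

The family $\{f_\beta,\ \beta\in\Theta\}$ is given, $\Theta\subset\mathbb R^m$ is compact, and $\beta^0$ is an unknown interior point. The real variables $X,\xi,\varepsilon$ are hidden and independent. The errors are centered Gaussian, $\varepsilon$ with variance one and $\xi$ with unknown variance $\sigma^2$. The density $g$ of $X$ is unknown. We ask how fast $\beta^0$ can be estimated when nothing is assumed about the smoothness or the tails of $g$.

The rate $n^{-1/2}$ is available for straight lines [1], for polynomials [4], and when $g$ lies in a parametric family [9]. Tsiatis and Ma [14] obtain locally efficient estimators from the solution of an integral equation. Schennach and Hu [12] study identification without knowledge of the error laws. In the nonparametric problem, Fan and Truong [6] established logarithmic rates for Gaussian $\varepsilon$.

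For a general parametric family, Taupin [13] plugged a deconvolution estimate of $\mathbb E[f_\beta(X)|Z]$ into a least squares criterion. Her Theorem 3.2 gives the rate $(\log n)^{-s/2}$ for Sobolev smoothness $s$, and $\exp\{-\gamma\sqrt{\log n}\}$ for functions analytic in a strip of half-width $\gamma$. Butucea and Taupin [2] allow general error laws and multiply $f_\beta$ by a smoothing weight. This gives better rates, sometimes $n^{-1/2}$, for functions whose singularities a weight can remove or soften. For Gaussian $\varepsilon$, however, their bounds over the two general classes are again $(\log n)^{-s/2}$ and $\exp\{-c\sqrt{\log n}\}$. To our knowledge these are the best general bounds. Both come from the largest frequency that deconvolution recovers in the covariate, which is of order $\sqrt{\log n}$.

We work with frequencies in the response instead. If $|f_\beta(x)|\le B(1+|x|)^a$ with $a<1$, the law of $(X,f_{\beta^0}(X))$ can be resolved in its second coordinate up to frequencies of order

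$$K_n=\Big(\frac{\log n}{\log\log n}\Big)^{1-a/2},\tag{1.1}$$

whatever the tails of $X$. Near a point of nonzero slope, the regression curve can be written $x=\phi(y)$, and the extra frequencies serve to approximate $\phi$. Under identifiability conditions that include such a slope condition, we obtain the rate $K_n^{-s}$ for Hölder smoothness $s>1$. We obtain $\exp\{-cK_n\}$ for functions analytic in a strip with the same growth there. For bounded functions the comparison is as follows.

| Regularity | Bounds of [13, 2] | Present bound, optimal in the worst case |
|---|---|---|
| Smoothness $s>1$ (Sobolev there, Hölder here) | $(\log n)^{-s/2}$ | $(\log\log n/\log n)^{s}$ |
| Bounded and analytic in a strip | $\exp\{-c\sqrt{\log n}\}$ | $\exp\{-c\log n/\log\log n\}$ |

No monotonicity is required, and this is the main difficulty in the analytic case. The curve may come back to the same level infinitely often, and localization in $x$ separates these returns only with accuracy $\exp\{-c\sqrt{\log n}\}$. We construct an auxiliary function that is exponentially small on the returns but not on the chosen branch.

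Several ingredients come from earlier work. The minimum distance principle is due to Wolfowitz [15]. Polynomial extrapolation of a characteristic function, which produces the quantity $\log n/\log\log n$, was used by Meister [10] and extended to light-tailed multivariate signals by Gassiat, Le Corff and Lehéricy [7]. The latter also use local invertibility of a regression function to prove identifiability. Capitao-Miniconi, Gassiat and Lehéricy [3] apply extrapolation to support estimation. Nguyen, Le, Bariletto and Ho [11] obtain the rate $\exp\{-c\log n/\log\log n\}$ for separated atoms of a compactly supported mixing law, by means of localized moments. The rates in [10, 7, 3, 11] require the whole hidden vector to have tails lighter than Gaussian, and so do not cover an arbitrary $g$.

Our auxiliary function comes from the classical link between determinants and monic polynomials of least norm, as in Zaharjuta [17]. See Coman and Poletsky [5] for polynomials that are small on analytic graphs. The lower bounds combine oscillating curves, as in [8], with moment matching, as in [16].

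Section 2 defines the estimator. Section 3 states its consistency, its rates and the lower bounds. Section 4 gives applications and Section 5 deals with $\sigma^2$. The proofs are in Section 6, apart from two lemmas placed in the Appendix.

## 2. Construction of the estimator

NOTATION 1. We write $\eta$ for the standard Gaussian density and $\mu^\star(u)=\int e^{i\langle u,x\rangle}\mu(dx)$ for the Fourier transform of a measure or a function. The support of $\mu^\star$ is called the spectrum of $\mu$. The space $C^s$ consists of the functions with $\lceil s\rceil-1$ derivatives, the last of which is Hölder of exponent $s-\lceil s\rceil+1$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\theta=(\beta,\sigma^2,G)$, where $\beta\in\Theta$, $\sigma^2\ge0$ and $G$ is any probability measure on $\mathbb R$. The true value is denoted by $\theta^0$. Under $\theta$, the pair $(Z,Y)$ has characteristic function

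$$\Psi_\theta(u,v)=e^{-(u^2+\sigma^2v^2)/2}\int e^{iux+ivf_\beta(x)}\,G(dx).$$

Let $\Psi_n(u,v)=n^{-1}\sum_je^{iuZ_j+ivY_j}$, and put

$$\|\Psi\|^2=\frac12\int_{-1}^1\int_{\mathbb R}|\Psi(u,v)|^2\eta(u)\,du\,dv,\qquad d(\theta,\theta')=\|\Psi_\theta-\Psi_{\theta'}\|.$$

Our criterion is $S_n(\theta)=\|\Psi_n-\Psi_\theta\|$. The estimator is any measurable $\widehat\theta=(\widehat\beta,\widehat\sigma^2,\widehat G)$ such that

$$S_n(\widehat\theta)\le\inf_\theta S_n(\theta)+1/n.\tag{2.1}$$

One may take the first point that satisfies (2.1) in a fixed countable $d$-dense set.

We have $\mathbb E S_n(\theta^0)^2\le1/n$ and $d(\widehat\theta,\theta^0)\le2S_n(\theta^0)+1/n$. Markov's inequality therefore gives

$$\mathbb P\big[d(\widehat\theta,\theta^0)>n^{-1/4}\big]\le9n^{-1/2}.\tag{2.2}$$

REMARK 2.1. There is no bandwidth to choose. The estimator uses neither the smoothness nor the growth exponent of $f_\beta$. For fixed $(\beta,\sigma^2)$, the function $S_n^2$ is convex and quadratic in $G$.

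## 3. Asymptotic properties

We first describe what a small value of $d$ implies for the hidden variables. We then turn to $\widehat\beta$, and finally to lower bounds.

### 3.1. Comparison of the hidden laws

NOTATION 2. Let $\theta_1,\theta_2$ have regression functions $f_1,f_2$, and label them so that $\tau=\sigma_2^2-\sigma_1^2\ge0$. Let $U$ be standard Gaussian and independent of $X$. Define

- $\mu_1$, the law of $(X,f_1(X))$ when $X\sim G_1$;
- $\mu_2$, the law of $(X,f_2(X)+\sqrt\tau\,U)$ when $X\sim G_2$;
- $\nu_i(dx,dy)=e^{-x^2/2}\mu_i(dx,dy)$ for $i=1,2$.

Let $\mathcal B(T,K)$ be the space of continuous functions in $L_2(\mathbb R^2)$ with spectrum in $[-T/2,T/2]\times[-K/2,K/2]$.

PROPOSITION 3.1. *Let $0\le a<1$ and $B,\bar\sigma>0$. There are $c_0>0$ and $T_0$, depending only on these numbers, with the following property. Let $T\ge T_0$ and*

$$K=K(T)=(c_0T^2/\log T)^{1-a/2}.$$

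*Assume that $|f_i(x)|\le B(1+|x|)^a$ for $i=1,2$, that $\sigma_1\le\bar\sigma$, that $\tau K^2\le1$, and that $d(\theta_1,\theta_2)\le e^{-5T^2}$. Then every $H\in\mathcal B(T,K)$ satisfies*

$$\Big|\int|H|^2d\nu_1-\int|H|^2d\nu_2\Big|\le e^{-K}\|H\|_2^2 .$$

### 3.2. Asymptotic properties of $\widehat\beta$

The results are stated uniformly, so that they can be compared with lower bounds. Fix a compact subset $\Theta_0$ of the interior of $\Theta$, a number $\bar\sigma$ and an integrable function $\bar g$. Let $\mathcal G$ be the set of laws with a density $g\le\bar g$. We also let the family $\{f_\beta\}$ depend on a *known* index $\lambda$ in a compact metric space $\Lambda$, which we omit from the notation. The pair $(\lambda,\theta^0)$ ranges over

$$\mathcal K=\Lambda\times\Theta_0\times[0,\bar\sigma^2]\times\mathcal G .$$

For one family and one arbitrary density $g$, take $\Lambda$ to be a point, $\Theta_0=\{\beta^0\}$ and $\bar g=g$. The estimator does not depend on $\Theta_0$, $\bar\sigma$ or $\bar g$.

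Write $f'_\beta$ for the derivative in $x$ and $\dot f_\beta$ for the gradient in $\beta$.

ASSUMPTIONS.

(A1) $f_\beta(x)$ is continuous in $(\lambda,\beta,x)$. For $\beta$ interior to $\Theta$, $\dot f_\beta(x)$ exists and is continuous in $(\lambda,\beta,x)$.

(A2) At every point of $\mathcal K$: if $\beta\in\Theta$ and $f_\beta(X)=f_{\beta^0}(X)$ almost surely, then $\beta=\beta^0$.

(A3) At every point of $\mathcal K$, and for every unit vector $\zeta\in\mathbb R^m$,
$$\mathbb P\big[f'_{\beta^0}(X)\ne0,\ \zeta^T\dot f_{\beta^0}(X)\ne0\big]>0 .$$

(A4) There are $B$ and $0\le a<1$ such that $|f_\beta(x)|\le B(1+|x|)^a$ for all $\lambda,\beta,x$.

We add one of the following two regularity conditions.

(A5) For some $s>1$ and every compact interval $I$, the functions $f_\beta$ are bounded in $C^s(I)$, uniformly in $(\lambda,\beta)$.

(A6) For some $\gamma>0$, all the $f_\beta$ extend analytically to the strip $|\operatorname{Im}z|<\gamma$, where $|f_\beta(z)|\le B(1+|z|)^a$.

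*Consistency of $\widehat\beta$.*

THEOREM 3.1. *Under* (A1) *and* (A2), *$\widehat\beta-\beta^0$ tends to zero in probability, uniformly on $\mathcal K$.*

*Rate of convergence of $\widehat\beta$.*

THEOREM 3.2. *Assume* (A1)–(A4) *and let $K_n$ be given by* (1.1).

(a) *Under* (A5) *there is $C$ such that, for all large $n$,*
$$\sup_{\mathcal K}\mathbb P\big[|\widehat\beta-\beta^0|>CK_n^{-s}\big]\le9n^{-1/2}.$$

(b) *Under* (A6) *there is $c>0$ such that, for all large $n$,*
$$\sup_{\mathcal K}\mathbb P\big[|\widehat\beta-\beta^0|>e^{-cK_n}\big]\le9n^{-1/2}.$$

REMARK 3.1. For every $a<1$, the ratio $K_n/\sqrt{\log n}$ grows faster than a positive power of $\log n$. Since $\Theta$ is bounded, the root mean square error of $\widehat\beta$ has the same rates.

REMARK 3.2. The identifiability conditions (A9) and (A10) of [13] imply, respectively, (A2) and $\mathbb P[\zeta^T\dot f_{\beta^0}(X)\neq0]>0$. They therefore imply (A3) when $f'_{\beta^0}(X)\ne0$ almost surely. This is the case for every nonconstant analytic function.

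REMARK 3.3. The proof uses the Gaussian law of $\xi$, which is part of the model in [13] but not in [2]. Theorem 3.2 concerns whole regularity classes. It does not replace the faster rates obtained in [13, 2] for special functions such as polynomials and exponentials.

### 3.3. Lower bounds

Location families suffice here. Take $m=1$, $\Theta=[-2,2]$, $\Theta_0=[0,1]$ and $\bar g=\pi g_*$, where

$$g_*(x)=\frac1{2\pi}\Big(\frac{\sin(x/2)}{x/2}\Big)^2 .$$

Let $\sigma^2=1$ be known, and define

$$\mathcal R_n(r)=\sup_{\lambda\in\Lambda}\ \inf_{\widetilde\beta}\ \sup_{\beta^0\in\Theta_0,\,G\in\mathcal G}\mathbb P\big[|\widetilde\beta-\beta^0|\ge r\big].$$

The infimum is over all estimators. Put $\epsilon(t)=t^{-s}$ in the Hölder case and $\epsilon(t)=e^{-\gamma t}$ in the analytic case. With $\Lambda=\{0\}\cup\{1/t:t=2,3,\dots\}$, consider

$$f_\beta(x)=\beta+f_*(x)+\epsilon(t)\cos(tx),\qquad\lambda=1/t,\tag{3.1}$$

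where the last term is absent for $\lambda=0$. Below, "the assumptions" means (A1)–(A4) together with (A5) or (A6), according to the case, and $K_n=\log n/\log\log n$.

THEOREM 3.3. (a) *For $f_*(x)=\sin x$, the family* (3.1) *satisfies the assumptions with $a=0$, and*
$$\liminf_n\mathcal R_n\big(\epsilon(7K_n)/2\big)\ge1/2 .$$

(b) *Let $r_n>0$ satisfy $r_n/\epsilon(CK_n)\to0$ for every $C>0$. There is a single function $f$ such that the family $f_\beta=\beta+f$ satisfies the assumptions with $a=0$, and $\limsup_n\mathcal R_n(Cr_n)\ge1/2$ for every $C>0$.*

(c) *For $f_*(x)=x$, and for $f_*=0$, the family* (3.1) *has*
$$\liminf_n\mathcal R_n\big(\epsilon(8\sqrt{\log n})/2\big)\ge1/2 .$$

REMARK 3.4. By (a), Theorem 3.2 is sharp for $a=0$, up to the values of $C$ and $c$. By (b), no faster rate holds for all fixed families either. In (c), the first family satisfies the assumptions except that $a=1$. The second satisfies them except for the slope condition in (A3), at $\lambda=0$. So neither condition can be dropped from a uniform improvement on the order $\sqrt{\log n}$. We do not know whether Theorem 3.2 is sharp for $0<a<1$.

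## 4. Applications

In this section the family is fixed and $g$ is an arbitrary density.

### 4.1. Functions of finite smoothness

EXAMPLE (Sobolev classes). Suppose that the $f_\beta$ are bounded in the Sobolev space $W_2^\alpha(\mathbb R)$, with $\alpha>3/2$, and that (A1)–(A3) hold. The Sobolev embedding gives (A4) with $a=0$, and (A5) for every $s\in(1,\alpha-1/2)$. Hence

$$\widehat\beta-\beta^0=O_p\big[(\log n)^{-s}\big]\qquad\text{for every }s<\alpha-1/2 .$$

The exponent given by [13, 2] for this class is $\alpha/2$, which is smaller than $\alpha-1/2$.

### 4.2. Functions analytic in a strip

Theorem 3.2 and Remark 3.2 give the following counterpart of Corollary 4.1 in [13].

COROLLARY 4.1. *Assume* (A1), (A2), (A4) *and* (A6). *Suppose that $f_{\beta^0}$ is not constant and that the components of $\dot f_{\beta^0}(X)$ are linearly independent random variables. Then, for some $c>0$,*

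$$\widehat\beta-\beta^0=O_p\Big[\exp\big\{-c(\log n/\log\log n)^{1-a/2}\big\}\Big].$$

EXAMPLE (Linear combinations). Let $f_\beta=\sum_j\beta_ju_j$, where the $u_j$ are linearly independent, real on $\mathbb R$, and bounded and analytic in a strip. The corollary applies with $a=0$ whenever $f_{\beta^0}$ is not constant.

EXAMPLE (Gompertz curves). Let $f_\beta(x)=\beta_1\exp\{-\beta_2e^{-\beta_3x}\}$ with $\Theta\subset(0,\infty)^3$. These functions are uniformly bounded on $|\operatorname{Im}z|<\pi/(2\max\beta_3)$. The functions $1$, $e^{-\beta_3x}$ and $xe^{-\beta_3x}$ are linearly independent, so the corollary applies with $a=0$.

EXAMPLE (Fractional growth). Let $f_\beta(x)=\beta_1(1+x^2)^{\beta_2}$, with $\beta_1>0$ and $0<\beta_2\le a/2<1/2$ on $\Theta$. The corollary applies with this value of $a$.

## 5. Estimation of $\sigma^2$

The criterion (2.1) also estimates the variance of $\xi$, at the square of the rate obtained for $\beta^0$.

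COROLLARY 5.1. *In the setting of Theorem* 3.2, *the following bounds hold for large $n$ with probability at least $1-9n^{-1/2}$, uniformly on $\mathcal K$: $|\widehat\sigma^2-\sigma^2|\le CK_n^{-2s}$ under* (A5), *and $|\widehat\sigma^2-\sigma^2|\le e^{-2cK_n}$ under* (A6).

## 6. Proofs

We prove the results in the order of Section 3. Corollary 5.1 is obtained together with Theorem 3.2.

### 6.1. Proof of Proposition 3.1

Put $M=c_0T^2/\log T$, so that $K=M^{1-a/2}$. Take $T$ large enough that $1\le K\le M\le T^2$. Let $\nu=\nu_1-\nu_2$ and fix $u$ with $|u|\le T$.

*Small values of $v$.* We have $\Psi_{\theta_i}(u,v)=e^{-(u^2+\sigma_1^2v^2)/2}\mu_i^\star(u,v)$ for $i=1,2$. Since $e^{-x^2/2}=\eta^\star(x)$,

$$\nu^\star(u,v)=\int\eta(u'-u)\,e^{(u'^2+\sigma_1^2v^2)/2}\,(\Psi_{\theta_1}-\Psi_{\theta_2})(u',v)\,du' .$$

The region $|u'|>2T$ contributes at most $4e^{-T^2/2}$, because $|\mu_1^\star-\mu_2^\star|\le2$. On its complement, $\eta(u'-u)e^{u'^2/2}\le e^{4T^2}\eta(u')$. The Cauchy–Schwarz inequality gives

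$$\|\nu^\star(u,\cdot)\|_{L_2[-1,1]}\le C\big(e^{4T^2}d(\theta_1,\theta_2)+e^{-T^2/2}\big)\le Ce^{-T^2/2}.\tag{6.1}$$

*Extrapolation.* The function $\nu^\star(u,\cdot)$ is entire. For complex $v$ with $|v|=8K$,

$$|\nu^\star(u,v)|\le2e^{32\tau K^2}\sup_x\exp\{8KB(1+|x|)^a-x^2/2\}\le e^{C_1M},$$

where $C_1$ depends only on $a$ and $B$. Let $\Pi$ be its Taylor polynomial at zero, of degree $N=\lceil(C_1+2)M\rceil$. By Cauchy's estimates,

$$|\nu^\star(u,v)-\Pi(v)|\le e^{C_1M}\Big(\frac{|v|}{8K}\Big)^N\qquad\text{for }|v|\le K.\tag{6.2}$$

The Legendre polynomial of degree $j$ has squared norm $(j+1/2)^{-1}$ on $[-1,1]$ and is bounded by $(2K)^j$ on $[-K,K]$. Expanding $\Pi$ in this basis gives

$$\sup_{[-K,K]}|\Pi|\le(N+1)(2K)^N\|\Pi\|_{L_2[-1,1]}.$$

Together with (6.1) and (6.2), this shows that for $v\in[-K,K]$,

$$|\nu^\star(u,v)|\le C(N+1)\big[(2K)^Ne^{-T^2/2}+e^{C_1M}4^{-N}\big].$$

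Choose $c_0=1/(12C_1+36)$. Then $N\log(2K)\le3(C_1+3)M\log T=T^2/4$. For large $T$, the last bound is therefore at most $CMe^{-2M}$.

*Conclusion.* The Fourier transform of $|H|^2$ is supported in $[-T,T]\times[-K,K]$ and is bounded by $\|H\|_2^2$. By Fourier inversion,

$$\Big|\int|H|^2d\nu\Big|\le CTKMe^{-2M}\|H\|_2^2\le e^{-K}\|H\|_2^2$$

for large $T$. □

### 6.2. Proof of Theorem 3.1

In view of (2.2), the theorem follows from the next lemma. Convergence of laws means weak convergence.

LEMMA 6.1. *Assume* (A1) *and* (A2). *Let $(\lambda_n,\theta_n)\in\mathcal K$, and let $\theta'_n$ satisfy $d(\theta_n,\theta_n')\to0$ in the model with index $\lambda_n$. Then, along a subsequence, $(\lambda_n,\theta_n)$ and $(\lambda_n,\theta_n')$ converge to the same point of $\mathcal K$.*

PROOF. The set $\mathcal G$ is tight and weakly closed, so we may assume that $(\lambda_n,\theta_n)\to(\lambda,\theta)\in\mathcal K$. By (A1), $\Psi_{\theta_n}\to\Psi_\theta$ pointwise. Hence $\|\Psi_{\theta_n'}-\Psi_\theta\|\to0$.

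For $0<r\le1$, a pair $(Z,Y)$ with characteristic function $\Psi$ satisfies

$$\mathbb P\big[\max(|Z|,|Y|)>2/r\big]\le\frac1{2r^2}\int_{[-r,r]^2}(1-\operatorname{Re}\Psi).$$

The laws of $(Z,Y)$ under $\theta_n'$ are therefore tight. It follows that $(G_n')$ is tight and $(\sigma_n')$ is bounded. Along a subsequence $\theta_n'\to\theta'$, and $\Psi_{\theta'}=\Psi_\theta$ on $\mathbb R\times[-1,1]$.

Taking $v=0$ gives $G'=G$. Uniqueness of Fourier transforms in $u$ then gives

$$e^{-\sigma'^2v^2/2+ivf_{\beta'}(x)}=e^{-\sigma^2v^2/2+ivf_\beta(x)}$$

for all $|v|\le1$ and all $x$ in the support of $G$. Thus $\sigma'=\sigma$, and $f_{\beta'}=f_\beta$ on this support. By (A2), $\beta'=\beta$. □

### 6.3. Proof of Theorem 3.2 and Corollary 5.1

Consider a point $(\lambda,\theta)\in\mathcal K$ and any $\theta'$ with $d(\theta,\theta')\le n^{-1/4}$. Call these two parameters $\theta_1,\theta_2$, in the order of Notation 2, and put

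$$\omega=|\beta_2-\beta_1|+\sqrt\tau .$$

By (2.2), it is enough to show that, for large $n$, all such pairs satisfy $\omega\le CK_n^{-s}$ in case (a), and $\omega\le e^{-cK_n}$ in case (b).

Suppose that this fails. Then there are pairs, along a sequence $n\to\infty$, such that

$$K_n^s\,\omega\to\infty\ \text{ in case (a)},\qquad\omega\ge e^{-o(K_n)}\ \text{ in case (b)}.\tag{6.3}$$

We omit the index $n$. Limits are taken along this sequence, and constants do not depend on $n$.

By Lemma 6.1, we may assume that $\lambda$ converges and that $\theta_1,\theta_2$ have a common limit $(\beta,\sigma^2,G)$. Thus $\omega\to0$. We may also assume that $\beta_2-\beta_1=|\beta_2-\beta_1|(\zeta+o(1))$ for a unit vector $\zeta$. By (A1),

$$b(x):=f_2(x)-f_1(x)=|\beta_2-\beta_1|\,\big(\zeta^T\dot f_\beta(x)+o(1)\big)$$

locally uniformly. Under (A5) or (A6), the Arzelà–Ascoli theorem shows that $f_i'\to f_\beta'$ locally uniformly.

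By (A3), the support of $G$ contains a point $x_0$ at which neither $f_\beta'$ nor $\zeta^T\dot f_\beta$ vanishes. Hence there are $\kappa>0$ and a compact interval $I$ centered at $x_0$ such that, for large $n$,

$$|f_i'|\ge\kappa\quad(i=1,2),\qquad\kappa\omega\le|b|+\sqrt\tau\le\omega/\kappa\qquad\text{on }I.\tag{6.4}$$

Put $y_0=f_1(x_0)$ and $T_n=\sqrt{(\log n)/20}$. Then $K(T_n)$ is of exact order $K_n$. Proposition 3.1 applies to every $T\in[T_0,T_n]$ such that $\omega K(T)\le1$.

We shall use the following smoothing. Fix a Schwartz function $k$ whose Fourier transform equals one near zero and is supported in $[-1/2,1/2]$. Let $k_A(x)=Ak(Ax)$. All moments of $k$ of positive order vanish, so Taylor's formula gives

$$\|F-F*k_A\|_\infty\le C_r\|F\|_{C^r(\mathbb R)}A^{-r}.\tag{6.5}$$

For $H_0\in L_2(\mathbb R^2)$, the *smoothed version* of $H_0$ is $H=H_0*(k_T\otimes k_K)$. It belongs to $\mathcal B(T,K)$ and satisfies $\|H\|_2\le C\|H_0\|_2$.

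**Proof of (a).** Choose $T$ so that $K=K(T)=\min\{K(T_n),1/\omega\}$.

Let $\phi$ be the inverse of $f_1$ on $I$. By (A5) and (6.4), $\phi$ is bounded in $C^s$, and its domain contains $[y_0-2\rho,y_0+2\rho]$ for a fixed $\rho>0$. Let $w$ be a fixed smooth function supported in $I$ and equal to one near $x_0$. Let $\chi$ be a fixed smooth function supported in $[-\rho,\rho]$ and equal to one on $[-\rho/2,\rho/2]$. The function

$$H_0(x,y)=w(x)\,\chi(y-y_0)\,(x-\phi(y))$$

vanishes on the whole graph of $f_1$.

It is a sum of two products of a smooth function of $x$ and a $C^s$ function of $y$. By (6.5) and $K\le T^2$, its smoothed version satisfies

$$\|H-H_0\|_\infty\le C(T^{-2s}+K^{-s})\le CK^{-s}.$$

Thus $\int|H|^2d\nu_1\le CK^{-2s}$, and Proposition 3.1 yields

$$\int H_0^2\,d\nu_2\le CK^{-2s}.$$

Let $I'$ be a small fixed open interval around $x_0$. If $x\in I'$, $|U|\le1$ and $y=f_2(x)+\sqrt\tau U$, then for large $n$

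$$|H_0(x,y)|=|\phi(f_1(x))-\phi(y)|\ge c\,|b(x)+\sqrt\tau U| .$$

By the symmetry of $U$, $\mathbb E[(b+\sqrt\tau U)^2\mathbb I_{|U|\le1}]\ge c(b^2+\tau)$. Moreover, $\liminf G_2(I')\ge G(I')>0$. With (6.4), this gives $\int H_0^2d\nu_2\ge c\,\omega^2$. Hence $\omega\le CK^{-s}$.

Since $s>1$ and $\omega\to0$, the case $K=1/\omega$ is impossible for large $n$. Therefore $K=K(T_n)$ and $\omega\le CK_n^{-s}$, which contradicts (6.3). □

**Proof of (b).** We construct $H\in\mathcal B(T,K)$ that is exponentially small on the graph of $f_1$, and much larger on a set whose $\mu_2$-probability stays away from zero.

*Step 1: the local inverse and the scales.* By (A6) and (6.4), there is a fixed $h\in(0,\gamma/6)$ such that $[x_0-3h,x_0+3h]\subset I$ and

$$|f_1'(z)-f_1'(x_0)|\le\kappa/2\qquad\text{for complex }z\text{ with }|z-x_0|\le3h.$$

On this disc,

$$\tfrac\kappa2|z-z'|\le|f_1(z)-f_1(z')|\le C|z-z'|.\tag{6.6}$$

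Let $\rho=\min\{1,\kappa h/7\}$ and $\Delta=\{y\in\mathbb C:|y-y_0|\le3\rho\}$. By Rouché's theorem, $f_1$ has an analytic inverse $\phi$ on a neighborhood of $\Delta$, with $|\phi-x_0|<h$.

Define $\ell$, $T$, $R$ and $J$ by

$$\ell=\lceil4\log(1/\omega)\rceil,\qquad K=K(T)=11\ell/\rho,\qquad R=11\ell/T,\qquad J=\lceil\ell^{7/8}\rceil .$$

Then $\ell\to\infty$, and $\ell=o(K_n)$ by (6.3). Hence $T_0\le T\le T_n$ and $\omega K\le1$ for large $n$, so Proposition 3.1 applies.

Since $a<1$, we have $R=\rho K/T\to\infty$. Since $K\le T^{2-a}$, we also have

$$R^{1+a}\le K^{(1-a^2)/(2-a)}\le C\ell^{2/3}.\tag{6.7}$$

The last inequality holds because $3a^2-2a+1>0$.

*Step 2: a function that is small on the returns.* The returns of the curve to the neighborhood of the level $y_0$ form the set

$$E=\{x\in\mathbb R:\ 3h\le|x-x_0|\le R,\ |f_1(x)-y_0|\le\rho\}.$$

By (A6), $|f_1'|\le CR^a$ within distance $\gamma/2$ of $E$. Put $r=cR^{-a}$ with $c$ small. Then every complex $z$ within distance $r$ of $E$ satisfies $f_1(z)\in\Delta$ and $|z-x_0|\ge2h$. In particular, $|z-\phi(f_1(z))|\ge h$.

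Write $t(y)=(y-y_0)/(3\rho)$. The $N=J^2$ functions

$$\psi_{ij}(z)=t(f_1(z))^j\Big(\frac h{z-\phi(f_1(z))}\Big)^i,\qquad0\le i,j<J,$$

are analytic and bounded by one on each disc of radius $r$ centered in $E$. Order them lexicographically, first by $i$ and then by $j$. By (6.7), $E$ is covered by $p\le C\ell^{2/3}$ discs of radius $r/e$ centered in $E$.

Apply Lemma A.1. Its constant $A$ satisfies

$$\log A\le Cp\ell^2/J^2\le C\ell^{11/12}=o(\ell).$$

We obtain an index $(i_*,j_*)$ and coefficients $c_{ij}$, for $(i,j)\le(i_*,j_*)$, such that

$$c_{i_*j_*}=1,\qquad\sum|c_{ij}|\le e^{o(\ell)},\qquad\sup_E\Big|\sum c_{ij}\psi_{ij}\Big|\le e^{-\ell+o(\ell)}.\tag{6.8}$$

If $E$ is empty, take $(i_*,j_*)=(0,0)$. For $x\in\mathbb R$ and $y\in\Delta$, set

$$Q(x,y)=(x-\phi(y))\sum c_{ij}\,t(y)^j\Big(\frac{x-\phi(y)}h\Big)^{i_*-i}.$$

This is a polynomial in $x$ of degree at most $J$, with coefficients analytic in $y$. Since $J\log R=o(\ell)$,

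$$|Q(x,y)|\le e^{o(\ell)}\max\{1,|x-x_0|/R\}^J.\tag{6.9}$$

We claim that

$$|Q(x,f_1(x))|\le e^{-\ell+o(\ell)}\quad\text{if }|x-x_0|\le R\text{ and }|f_1(x)-y_0|\le\rho.\tag{6.10}$$

If $|x-x_0|<3h$, then $x=\phi(f_1(x))$ by (6.6), and the left side is zero. Otherwise $x\in E$. In that case $Q(x,f_1(x))$ is the product of $\sum c_{ij}\psi_{ij}(x)$ and a factor bounded by $h(1+R/h)^J=e^{o(\ell)}$. The claim then follows from (6.8).

Finally, $q(t)=\sum_{j\le j_*}c_{i_*j}t^j$ is a *monic* polynomial of degree less than $J$, and

$$Q(x,y)=(x-\phi(y))\Big[q(t(y))+O\big(e^{o(\ell)}|x-\phi(y)|\big)\Big]\quad\text{if }|x-\phi(y)|\le h.\tag{6.11}$$

*Step 3: the test function.* Let $Q_\ell$ be the Taylor polynomial of $Q$ in the variable $y$ at $y_0$, of degree $\ell-1$. It is a polynomial in $(x,y)$. Write $u=(x-x_0)/R$ and $v=(y-y_0)/\rho$. By (6.9) and Cauchy's estimates,

$$|Q-Q_\ell|\le e^{-\ell+o(\ell)}\qquad\text{if }|u|\le1,\ |v|\le1,\tag{6.12}$$

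and, on all of $\mathbb R^2$,

$$|Q_\ell|\le e^{o(\ell)}\max\{1,|u|\}^\ell\max\{1,|v|\}^\ell .$$

Define

$$W(u)=\Big(\frac{\sin(eu)}{eu}\Big)^{2\ell},\qquad H(x,y)=W(u)W(v)Q_\ell(x,y).$$

The product $W(u)\max\{1,|u|\}^\ell$ is at most one for $|u|\le1$, and at most $e^{-2\ell}|u|^{-\ell}$ otherwise. Hence $\|H\|_2\le e^{o(\ell)}$, and $|H|\le e^{-2\ell+o(\ell)}$ outside the rectangle $|u|,|v|\le1$.

The spectrum of $W$ lies in $[-2e\ell,2e\ell]$, and multiplication by a polynomial does not enlarge a spectrum. Since $2e<11/2$, we have $H\in\mathcal B(T,K)$.

Inside the rectangle we use (6.10) and (6.12). Altogether, $|H|\le e^{-\ell+o(\ell)}$ on the whole graph of $f_1$. As $K\ge11\ell$, Proposition 3.1 gives

$$\int|H|^2d\nu_2\le e^{-2\ell+o(\ell)}.\tag{6.13}$$

*Step 4: the mass of $\mu_2$ away from the zeros of $q$.* One of $G_1,G_2$ may be discrete, so this point needs an argument. Let $\delta=\ell^{-15/16}$, so that $J\delta\to0$ and $K\delta\to\infty$. Let $\mathcal Y$ be the set of real $y$ with $|y-y_0|<\rho/5$ that lie at distance more than $\delta$ from every zero of $q\circ t$. Since $q$ is monic,

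$$|q(t(y))|\ge\Big(\frac{\delta}{3\rho}\Big)^J=e^{-o(\ell)}\qquad\text{on }\mathcal Y.\tag{6.14}$$

Fix an open interval $I'\subset(x_0-h,x_0+h)$ around $x_0$ on which $|f_1-y_0|\le\rho/10$. We show that

$$\liminf\mu_2(I'\times\mathcal Y)>0.\tag{6.15}$$

Take a fixed Lipschitz function $w$, supported in $I'$, with $0\le w\le1$ and $w(x_0)=1$. Put

$$\chi(y)=\min\{1,\operatorname{dist}(y,\mathbb R\setminus\mathcal Y)/\delta\},\qquad H_0(x,y)=w(x)\chi(y).$$

By (6.5) with $r=1$, the smoothed version of $H_0$ differs from it uniformly by $O(T^{-1}+(K\delta)^{-1})=o(1)$. Proposition 3.1 gives

$$\int H_0^2\,d\nu_1-\int H_0^2\,d\nu_2\to0.\tag{6.16}$$

Let $i\in\{1,2\}$ be an index for which $G_i\in\mathcal G$. By (6.4), $\mu_i(x\in I',\,|y-y_0|>\rho/6)\to0$. For large $n$, the set

$$\{y:\ |y-y_0|\le\rho/6,\ \chi(y)<1\}$$

has Lebesgue measure at most $4J\delta$. Given $U$, the second coordinate under $\mu_i$ is a monotone function of $x\in I'$, with slope at least $\kappa$ in absolute value. The values of $x$ that it sends into this set therefore have Lebesgue measure at most $4J\delta/\kappa$. Because $\bar g$ is integrable, their $G_i$-probability tends to zero, uniformly in $U$. Consequently,

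$$\int H_0^2\,d\nu_i\to\int w^2(x)e^{-x^2/2}G(dx)>0.$$

With (6.16), this proves (6.15).

*Step 5: conclusion.* Under $\mu_2$, we have $y-f_1(x)=b(x)+\sqrt\tau U$. By (6.4), the laws of $(b(x)+\sqrt\tau U)/\omega$, for $x\in I'$, lie in a fixed compact family of laws with no atom at zero. Hence (6.15) remains true after we impose the further condition

$$\omega/\ell\le|y-f_1(x)|\le\ell\omega .$$

On the resulting set, (6.6) gives $|x-\phi(y)|=e^{-\ell/4+o(\ell)}$. By (6.11), (6.14) and (6.12), we have $|Q_\ell|\ge e^{-\ell/4-o(\ell)}$ there.

The inequality $(\sin z)/z\ge e^{-z^2/5}$ holds for real $|z|\le1$. On the same set it gives $W(u)\ge e^{-o(\ell)}$, because $|u|\le h/R\to0$. It also gives $W(v)\ge e^{-\ell/8}$, because $|v|\le1/5$. Therefore

$$\int|H|^2d\nu_2\ge e^{-3\ell/4-o(\ell)},$$

which contradicts (6.13). □

### 6.4. Proof of Theorem 3.3

We use the two-point argument. Suppose that two laws $P_0,P_1$ of $(Z,Y)$ correspond to $\beta^0=0$ and $\beta^0=\epsilon$. Then every estimator makes an error of at least $\epsilon/2$, under one of them, with probability at least $1/2-n\|P_0-P_1\|_1/4$.

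Put $N(n)=\lceil3\log n/\log\log n\rceil$. By Stirling's formula,

$$\sum_{j>N(n)}3^j/\sqrt{j!}=n^{-3/2+o(1)}.\tag{6.17}$$

(a) The functions $t^{-s}\cos(tx)$ are bounded in $C^s(\mathbb R)$, and $|e^{-\gamma t}\cos(tz)|\le1$ on the strip. The derivative $f'_\beta$ is a nonzero trigonometric polynomial, and $\dot f_\beta=1$. The assumptions follow.

Take $t=2(N(n)+1)$, which is at most $7K_n$ for large $n$. By Lemma A.2(i) and (6.17), $\|P_0-P_1\|_1=o(1/n)$.

(b) Let $t_0=n_0=1$. Define successively

$$t_j=2\big(N(n_j)t_{j-1}+1\big),\qquad\epsilon_j=2^{-j-2}\epsilon(t_j).$$

Here $n_j>n_{j-1}$ is chosen so large that $\epsilon_j\ge2jr_{n_j}$ and $\epsilon(t_j)\le n_{j-1}^{-2}$. This is possible by the hypothesis on $r_n$, since $t_j\le7t_{j-1}K_{n_j}$ for large $n_j$. Put

$$f(x)=\sin x+\sum_{j\ge1}\epsilon_j\cos(t_jx).$$

This function is bounded and satisfies (A5) or (A6). In the analytic case it is not constant, so (A3) holds. In the Hölder case, $|f'(x)-\cos x|\le1/4$. By (A.1) below, every $G\in\mathcal G$ then gives $\{f'=0\}$ a mass of at most $2\arcsin(1/4)<1$. So (A3) holds again.

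Apply Lemma A.2(i) with $t=t_j$, $\epsilon=\epsilon_j$ and $f_*=\sin x+\sum_{i<j}\epsilon_i\cos(t_ix)$. The omitted terms of $f$ have a sum bounded by $n_j^{-2}$, so they change each law by at most $n_j^{-2}$ in $L_1$. The distance between the two laws is thus $o(1/n_j)$, while $\epsilon_j/2\ge jr_{n_j}$.

(c) Take $t=\lceil7\sqrt{\log n}\rceil+1$, which is at most $8\sqrt{\log n}$ for large $n$. Lemma A.2(ii) gives $\|P_0-P_1\|_1\le Cn^{-49/40}$. □

## APPENDIX

The first lemma provides the auxiliary function used in the proof of Theorem 3.2(b). The second provides the pairs of laws used for Theorem 3.3.

LEMMA A.1. *Let $\psi_1,\dots,\psi_N$ be analytic and bounded by one on $p$ discs of radius $r$. Let $\ell\ge1$ be an integer and put $A^2=(1+Npe^{2\ell})^{p\ell/N}$. There are $k\le N$ and complex numbers $c_1,\dots,c_k$ such that $c_k=1$, $\sum|c_j|\le\sqrt NA$, and*

$$\Big|\sum_{j\le k}c_j\psi_j\Big|\le4\sqrt NAe^{-\ell}$$

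*on the concentric closed discs of radius $r/e$.*

PROOF. On a disc with center $z_0$, expand each function in powers of $(z-z_0)/r$. Let $V$ be the $p\ell\times N$ matrix whose column $j$ lists the first $\ell$ coefficients of $\psi_j$ on all the discs. By Parseval's identity, each column has squared norm at most $p$. Hence

$$\det(I_N+e^{2\ell}V^*V)=\det(I_{p\ell}+e^{2\ell}VV^*)\le(1+Npe^{2\ell})^{p\ell}=A^{2N}.$$

The left side is the Gram determinant of the standard basis of $\mathbb C^N$ for the Hermitian form $|c|^2+e^{2\ell}|Vc|^2$. It equals the product of the squared distances from each basis vector to the span of its predecessors. One of these distances is at most $A$. Thus there is $c=(c_1,\dots,c_{k-1},1,0,\dots,0)$ with $|c|\le A$ and $|Vc|\le Ae^{-\ell}$.

The coefficients of $\sum c_j\psi_j$ of order less than $\ell$ are bounded by $Ae^{-\ell}$. The others are bounded by $\sum|c_j|\le\sqrt NA$. Summing two geometric series of ratio $1/e$ gives the result. □

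Now let $t\ge2$ be an integer and let $0<\epsilon\le1$. Define

$$h_0(\vartheta)=\pi|\sin\vartheta|\,\mathbb I_{\cos\vartheta\ge0},\qquad h_1(\vartheta)=\pi|\sin\vartheta|\,\mathbb I_{\cos\vartheta<0},$$

and, for $i=0,1$,

$$\varphi_i(\vartheta)=\epsilon(\cos\vartheta+i),\qquad F_i(x)=f_*(x)+\varphi_i(tx),\qquad g_i(x)=g_*(x)h_i(tx).$$

LEMMA A.2. *The $g_i$ are densities bounded by $\pi g_*$. Let $P_i$ be the law of $(Z,Y)$ with regression function $F_i$, covariate density $g_i$ and $\sigma^2=1$. The following bounds hold with an absolute constant $C$.*

(i) *If $f_*$ is a trigonometric polynomial of degree at most $D$, if $|F_i|\le3$ and if $t\ge2(ND+1)$, then*
$$\|P_0-P_1\|_1\le Ce^{-t^2/40}+2\sum_{j>N}3^j/\sqrt{j!}.$$

(ii) *If $f_*(x)=\alpha x$ with $\alpha\in\{0,1\}$, then $\|P_0-P_1\|_1\le Ce^{-(t-1)^2/40}$.*

PROOF. We use three facts.

First, let $F\in L_1(\mathbb R)$ have spectrum in $[-L,L]$, and let $\psi$ be bounded and $2\pi$-periodic with mean $\bar\psi$. Then

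$$\int e^{iux}F(x)\psi(tx)\,dx=\bar\psi\,F^\star(u)\qquad\text{for }|u|\le t-L.\tag{A.1}$$

This is immediate for trigonometric polynomials, and it extends to $\psi$ through its Fejér means. The density $g_*$ has spectrum $[-1,1]$ and each $h_i$ has mean one, so the $g_i$ are densities.

Second, if $\vartheta$ has density $h_i/(2\pi)$ on a period, then $\varphi_i(\vartheta)$ is uniform on $[0,\epsilon]$ for both values of $i$. Hence, for every continuous $\chi$,

$$\chi(\varphi_0)h_0-\chi(\varphi_1)h_1\quad\text{has mean zero}.\tag{A.2}$$

Third, for $t\ge1$ there is $\eta_t\in L_1(\mathbb R)$ with spectrum in $[-t/2,t/2]$ and $\|\eta-\eta_t\|_1\le Ce^{-t^2/40}$. To obtain it, multiply $\eta^\star(u)$ by a fixed smooth cutoff in $u/t$ that equals one for $|u|\le t/4$. Then use the inequality $\|F\|_1\le C(\|F^\star\|_2+\|(F^\star)'\|_2)$.

(i) Let $m_j=F_0^jg_0-F_1^jg_1$, so that $\|m_j\|_1\le2\cdot3^j$. Expand $F_i^j$ by the binomial formula. For $l\le j$, the function $f_*^{\,l}g_*$ has spectrum in $[-jD-1,jD+1]$. By (A.1) and (A.2), $m_j^\star$ vanishes on $[-t/2,t/2]$ for $j\le N$. For these $j$,

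$$\|m_j*\eta\|_1=\|m_j*(\eta-\eta_t)\|_1\le C3^je^{-t^2/40}.$$

The Hermite polynomials satisfy $\eta(y-w)=\eta(y)\sum_j\mathrm{He}_j(y)w^j/j!$ and $\int|\mathrm{He}_j|\,\eta\le\sqrt{j!}$. Therefore

$$\|P_0-P_1\|_1\le\sum_{j\ge0}\|m_j*\eta\|_1/\sqrt{j!},$$

which gives (i).

(ii) Let $\mu$ be the difference of the two laws of $(X,F_i(X))$. By (A.1) and (A.2), $\mu^\star(u,v)=0$ whenever $|u+\alpha v|\le t-1$. Hence $\mu*(\eta_{t-1}\otimes\eta_{t-1})=0$, and

$$\|P_0-P_1\|_1\le2\,\|\eta\otimes\eta-\eta_{t-1}\otimes\eta_{t-1}\|_1\le Ce^{-(t-1)^2/40}.\qquad\square$$
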